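# Complexity of the LTV system uniform boundedness problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Linear Time-Varying (LTV) system whose entries are quotients of integer polynomials in time, written densely. We prove that its uniform stability, that is, boundedness of its transition matrix, is decidable in polynomial time, both in continuous and in discrete time. More generally, the system and its time interval may depend on real parameters ranging over a semialgebraic set. The existence of one bound for the whole family is then decidable, in polynomial time when the number of parameters is fixed. The proof gives a time-varying counterpart of the Kreiss matrix theorem for such families. As consequences, we decide uniform exponential stability, and $L^2$ well-posedness of evolution systems whose coefficients are polynomial in time and independent of space.

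## I. Introduction

We ask whether the transition matrix $\Phi(t,s)$ of an LTV system is bounded over all $s\le t$. The system matrix is a rational function of time and possibly of parameters, and the bound must be uniform in the parameters; see Problems 1 and 2 in Section II. We prove that this is decidable, with polynomial bit complexity for any fixed number of parameters.

Berger and Jungers [1] settled the case of a single time-invariant system. Rational time dependence arises from the vanishing step sizes of optimization methods and from feedback gains that blow up at a prescribed time. Parameters describe uncertainty, singular perturbations, or the Fourier variable of a partial differential equation.

Eigenvalues no longer answer the question. For $A(t)=\begin{bmatrix}-1&t\\0&-1\end{bmatrix}$ they equal $-1$ and all trajectories decay exponentially, yet $\Phi_{12}(s+1,s)=(s+\frac12)/e$ is unbounded. Parameters add turning points, which move and merge as the parameters vary. The best bound also need not be semialgebraic: for $\dot x=\xi_1x/t$ on $[\xi_2,1]$, with $\xi_1>0$ and $0<\xi_2<1$, it is $\xi_2^{-\xi_1}$.

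*Objectives and methodology.* It is observed in [1] that the Lyapunov equation with right-hand side $-I$ does not decide boundedness. We use discounted Lyapunov equations, and we allow a scalar factor close to one on the right-hand side. With this freedom, the equations have explicit rational solutions. The algorithm has two steps:

1. compute the minimal scalar equation satisfied by $|x(t)|^2$, and from it these rational solutions;
2. test a two-sided bound on these solutions wherever the scalar equation is nearly time-invariant, on a linear or a logarithmic time scale.

Most of the work goes into proving that this test, applied to the system and to its dual, is necessary and sufficient.

*Comparison with the literature.* For time-invariant families, the Kreiss matrix theorem [11] gives a semialgebraic criterion, and hence decidability. For time-varying systems, frozen-time tests give sufficient conditions under slow variation [9], while exact criteria such as Datko's [6] involve the unknown transition matrix. The closest constructive result we know is Oberst's test [13] for a notion of exponential stability of a single discrete-time system with rational or Puiseux coefficients. Classical asymptotic theory [15], [17] describes the solutions of a single system, and we use it only for Theorem 4. For hyperbolic equations with time-dependent coefficients, algebraic conditions for well-posedness with loss of derivatives are known in particular classes [7], [16]. We know of no earlier decision procedure for Problems 1 and 2. Stability is undecidable for polynomial vector fields [10], and uniform stability is undecidable for switched linear systems [18].

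We borrow two devices: Lagrange's identity, and the idea of bounding an evolution by a forward and a backward mean square, which comes from semigroup theory [8], [14].

*Outline.* Section II states the results and Section III recalls standard tools. Sections IV and V treat continuous and discrete time. The longer proofs are in the Appendix.

*Notation.* We use the Euclidean norm $|x|$ for states, the Frobenius norm for matrices, and the maximum norm for coefficient vectors of polynomials. We put $\nu=n^2$. Constants, including those in $O(\cdot)$, may depend on the family but not on the parameter value, the time or the chart. The letter $C$ denotes such a constant and may change from line to line.

## II. Problem statement and main results

**Definition 1 (Family, bit size).** A *family* with $p\ge0$ parameters consists of:

- a matrix $A=A_0/q$, with $A_0\in\mathbb Z[t,\xi]^{n\times n}$, $q\in\mathbb Z[t,\xi]$ and $\xi=(\xi_1,\dots,\xi_p)$;
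- a set $\Omega\subseteq\mathbb R\times\mathbb R^p$, given by a Boolean combination of integer polynomial inequalities.

We require that $q\neq0$ on $\Omega$ and that each $I_\xi=\{t:(t,\xi)\in\Omega\}$ be an interval, possibly empty or unbounded. The *bit size* is the length of this description, with polynomials written densely and integers in binary.

The matrix $A$ may be unbounded on $\Omega$.

> **Problem 1.** Given a family, let $\Phi_\xi$ be the transition matrix of $\dot x=A(t,\xi)x$. Decide whether $\|\Phi_\xi(t,s)\|$ is bounded over all $\xi$ and all $s\le t$ in $I_\xi$.

**Theorem 1.** Problem 1 is decidable. For each fixed $p$, it is decidable in time polynomial in the bit size of the family.

> **Problem 2.** Given a family, let $\Phi_\xi(t,s)=A(t-1,\xi)\cdots A(s,\xi)$. Decide whether $\|\Phi_\xi(t,s)\|$ is bounded over all $\xi$ and all integers $s\le t$ in $I_\xi$.

**Theorem 2.** Problem 2 is decidable. For each fixed $p$, it is decidable in time polynomial in the bit size of the family.

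We call the positive instances *uniformly bounded*. Constant matrices with $p=0$ and $\Omega=[0,\infty)$ give the two theorems of [1].

The restriction on $p$ is necessary unless $\mathrm P=\mathrm{NP}$. Indeed, on $[0,\infty)$ the scalar families $-a(\xi)$ in continuous time and $1-a(\xi)/(1+a(\xi)^2)$ in discrete time are uniformly bounded exactly when $a\ge0$ on $\mathbb R^p$. This is coNP-hard to decide for quartics [12].

**Corollary 3.** The following properties are decidable, in polynomial time for fixed $p$.

(i) Uniform exponential stability of a family, in either time domain: there are $C,\alpha>0$ with $\|\Phi_\xi(t,s)\|\le Ce^{-\alpha(t-s)}$ for all $\xi,s,t$ as above.

(ii) $L^2$ well-posedness of $\partial_tf=\sum_\beta A_\beta(t)\partial_z^\beta f$, where $z\in\mathbb R^p$ and the $A_\beta\in\mathbb Q[t]^{n\times n}$ are given densely: the solution operators from time $s$ to time $t$ are bounded on $L^2$, uniformly in $0\le s\le t\le1$.

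For a single continuous-time system we can also decide the non-uniform notions.

**Theorem 4.** For $p=0$ and $\Omega=[t_0,\infty)$, one can decide in polynomial time whether all trajectories of $\dot x=A(t)x$ are bounded, and whether they all tend to zero.

Corollary 3 and Theorem 4 are proved in Appendices C and D.

## III. Preliminary results

**Proposition 5 (from [2], [3], [5]).** Fix the number of variables.

(i) The determinant of a matrix of integer polynomials is computable in polynomial time.

(ii) A first-order formula over the reals, with integer coefficients and bounded quantifier nesting depth, can be converted in polynomial time into an equivalent quantifier-free formula. The real roots of a univariate integer polynomial can be isolated, and their integer parts computed, in polynomial time.

Part (i) is integer-preserving elimination [2] combined with interpolation. Part (ii) follows from cylindrical algebraic decomposition, applied from the innermost quantifiers outwards.

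**Proposition 6 (see [4, Chs. 2 and 9]).** A semialgebraic function on $(0,1]$ is $O(\delta^{-N})$ as $\delta\to0$, for some $N$. A semialgebraic function of one variable is monotone near $\pm\infty$. The members of a semialgebraic family of subsets of $\mathbb R$ have a bounded number of connected components.

## IV. Proof of Theorem 1

### A. The minimal operator and the Gramian property

Fix $\xi$ with $I_\xi\neq\emptyset$, and omit it from the notation. Put
$$Q_0=I,\qquad Q_{k+1}=\partial_tQ_k+A^\top Q_k+Q_kA .$$
For a trajectory $x$, the function $y=|x|^2$ satisfies $y^{(k)}=x^\top Q_kx$. For $k\le\nu$, the symmetric matrix $R_k=q^\nu Q_k$ is polynomial.

Let $G_m=(\operatorname{tr}R_iR_j)_{0\le i,j\le m}$, and let $m=m(\xi)$ be the least index for which $\det G_m$ vanishes identically in $t$. Then $1\le m\le\nu$. Let $a=(a_0,\dots,a_m)$ be the last column of the adjugate of $G_m$. We have $a_m=\det G_{m-1}\not\equiv0$ and $\|\sum_k a_kR_k\|^2=a^\top G_ma=0$. Hence the *minimal operator*
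$$L=\sum_{k=0}^ma_k(t)\,\partial_t^k$$
annihilates $|x|^2$ for every trajectory. For a smooth function $w$, define
$$L^*w=\sum_k(-\partial_t)^k(a_kw),\qquad B[w]=\sum_{0\le j<k\le m}\big((-\partial_t)^{k-1-j}(a_kw)\big)\,Q_j .$$

**Lemma 7 (Lagrange's identity).** Along every trajectory, $\frac{d}{dt}\big(x^\top B[w]x\big)=-(L^*w)\,|x|^2$.

*Proof.* For fixed $k$, the derivative of the sum over $j$ telescopes to $a_kwy^{(k)}-y\,(-\partial_t)^k(a_kw)$. Sum over $k$ and use $Ly=0$. ∎

A *chart* is an increasing change of time of one of two kinds:
$$t=hu\quad(\textit{linear},\ h>0),\qquad t=\tau+\varsigma e^{\varsigma u}\quad(\textit{logarithmic},\ \tau\in\mathbb R,\ \varsigma=\pm1).$$
Put $r=dt/du$, which equals $h$ or $|t-\tau|$. We regard functions of $t$, including $\Phi$, as functions of $u$. Write
$$L=\sum_kb_k(u)\,\partial_u^k,\qquad b=(b_0,\dots,b_m),\qquad\sigma(u,c)=\sum_kb_k(u)c^k .$$
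Let $D$ be $\nu$ plus a bound on the degrees in $t$ of all the $a_k$. In a linear chart, $b_k$ is a polynomial of degree at most $D$. In a logarithmic chart, it is a linear combination of the $e^{ju}$ with $j\in\mathbb Z$ and $|j|\le D$. Changing variables in the adjoint gives
$$r\,L^*w=\sum_k(-\partial_u)^k(b_kv),\qquad v=rw. \tag{1}$$

For $c>0$, and wherever $\sigma\ne0$, set
$$\rho=e^{-cu},\qquad w=\frac{c\rho}{r\sigma},\qquad P=\frac{B[w]}{\rho}. \tag{2}$$
By Lemma 7 and (1),
$$\frac d{du}\big(\rho\,x^\top Px\big)=-c\rho\,\varphi\,|x|^2,\qquad\varphi=\sum_k(c-\partial_u)^k\frac{b_k}{\sigma}. \tag{3}$$
Thus $P$ solves exactly a discounted Lyapunov equation with right-hand side $-c\varphi I$.

**Definition 2.** Let $H\ge3$. The *range* of $u_0$ is the interval $|u-u_0|\le H$ in a linear chart, and $|u-u_0|\le\log H$ in a logarithmic chart. The chart is *$H$-frozen at $u_0$* if there is an integer $j$, with $|j|\le D$ and $j=0$ in the linear case, such that throughout the range
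$$t(u)\in I_\xi\quad\text{and}\quad\|e^{-j(u-u_0)}b(u)-b(u_0)\|<\|b(u_0)\|/H .$$
The pair $(u_0,c)$ is *$(\delta,H)$-admissible* if, in addition, $\delta\le c\le1$ and $|\sigma(u_0,c)|\ge\delta\|b(u_0)\|$.

**Definition 3.** A family has the *Gramian property* if there is $K\ge1$ such that, for every $\delta\in(0,1]$, there is $H\ge3$ for which
$$-\delta I\preceq P(u,c)\preceq KI \tag{4}$$
holds for every $\xi$, every chart and every $(\delta,H)$-admissible pair $(u,c)$.

The *dual family* is $A(-t,\xi)^\top$ on $-I_\xi$. Its transition matrix is $\Phi(-s,-t)^\top$, so it is uniformly bounded exactly when the original family is.

**Theorem 8.** A family is uniformly bounded if and only if both it and its dual have the Gramian property. This also holds when the defining polynomials have real coefficients.

For a constant matrix and a linear chart, $P=\lambda(\lambda-\mathcal A)^{-1}I$, where $\lambda=c/h$ and $\mathcal AQ=A^\top Q+QA$. So (4) is a time-varying form of a Kreiss resolvent condition. We prove Theorem 8 in Subsection D. It yields the following algorithm.

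> **Input:** a family.
>
> **Step 1:** For the family and its dual, and for each possible order $m$, compute $L$ and the rational matrices $P$.
>
> **Step 2:** Decide the two Gramian properties by quantifier elimination. Return "YES" if both hold, and "NO" otherwise.

### B. Step 1: Computation of the minimal operator and of $P$

Fix $p$. Write $Q_k=S_k/q^k$, so that
$$S_{k+1}=q\,\partial_tS_k-k(\partial_tq)S_k+A_0^\top S_k+S_kA_0 .$$
Each of the $\nu$ steps adds a polynomial amount to the degrees and to the bit lengths. By Proposition 5(i), we obtain $\det G_m$ and the $a_k\in\mathbb Z[t,\xi]$ for all $m\le\nu$ in polynomial time. The condition $m(\xi)=m$ is a Boolean combination of equations in the $t$-coefficients of these determinants. Degenerate parameter values therefore need no separate treatment.

Since $\partial_t\rho=-(c/r)\rho$, we have
$$P=\sum_{j<k}\Big(\big(\tfrac cr-\partial_t\big)^{k-1-j}\frac{c\,a_k}{r\sigma}\Big)Q_j .$$
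This is a rational function of $(\xi,t,c,h)$, or of $(\xi,t,c,\tau)$ for each $\varsigma$. Each differentiation raises the power of a fixed denominator by one, so $P$ is also computed in polynomial time.

### C. Step 2: Analysis of the Gramian property

In a logarithmic chart,
$$e^{u-u_0}=\Big(\frac{t(u)-\tau}{t(u_0)-\tau}\Big)^{\varsigma}.$$
Admissibility is therefore a first-order condition in the original time variable, for both kinds of chart. A symmetric matrix $S$ is positive semidefinite exactly when all coefficients of $\det(zI+S)$ are nonnegative. After multiplication by a squared denominator, (4) thus becomes a list of polynomial inequalities, computable by Proposition 5(i).

The Gramian property is consequently a sentence of polynomial size, with $p+O(1)$ variables and nesting depth $p+O(1)$. Proposition 5(ii) decides it in polynomial time. The same procedure terminates for every $p$, so Theorem 1 follows from Theorem 8.

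### D. Proof of Theorem 8

**Lemma 9.** Let $(u_0,c)$ be $(\delta,H)$-admissible with $H\ge2(\nu+1)/\delta$, and put $\omega_k=b_k/\sigma$. Then $|\omega_k(u_0)|\le1/\delta$. On the range of $u_0$, the functions $\omega_k-\omega_k(u_0)$ and their derivatives up to order $\nu+1$ are $O(H^{-1}\delta^{-2})$. In particular, $\varphi=1+O(H^{-1}\delta^{-2})$ there.

*Proof.* Put $\beta(u)=e^{-j(u-u_0)}b(u)/\|b(u_0)\|$. The components of $\beta-\beta(u_0)$ lie in a fixed finite-dimensional, translation-invariant space of analytic functions, and are bounded by $1/H$ on the range. By equivalence of norms on unit intervals, their derivatives are $O(1/H)$.

Moreover $|\sum_i\beta_ic^i|\ge\delta/2$ on the range. The quotient rule for $\omega_k=\beta_k/\sum_i\beta_ic^i$ gives the estimates. The last claim follows from $\sum_kc^k\omega_k=1$. ∎

**Lemma 10.** A uniformly bounded family has the Gramian property.

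*Proof.* Let $\|\Phi\|\le M$, and let $(u_0,c)$ be admissible with $H$ large. Put $\ell=\frac12\log H$. Let $\psi$ be a translate of a fixed smooth cutoff, equal to $1$ for $u\le u_0+\ell$ and to $0$ for $u\ge u_0+\ell+1$. Integrate Lemma 7 for the function $\psi w$. For $|x(u_0)|=1$, Lemma 9 gives
$$x(u_0)^\top P\,x(u_0)=\int_{u_0}^{u_0+\ell}ce^{-c(u-u_0)}\varphi\,|x|^2\,du+O\big(M^2e^{-\delta\ell}/\delta\big).$$
For $H$ large in terms of $\delta$, we have $\frac12\le\varphi\le2$, and the error is at most $\delta$. So (4) holds with $K=2M^2+1$. ∎

This proves necessity. From now on, assume that the family and its dual have the Gramian property, with a common $K$. The mirror image $u\mapsto-t(-u)$ of a chart is a chart for the dual. We call a chart *doubly $H$-frozen at $u$* if it is $H$-frozen at $u$ and its mirror image is $H$-frozen at $-u$ for the dual.

**Lemma 11.** There are constants $\kappa,N,C_1>0$ with the following property. Let $\ell=u_1-u_0\ge1$ and $0<\delta\le\kappa\ell^{-\nu}$. If a chart is doubly $\delta^{-N}$-frozen at every point of $[u_0,u_1]$, then $g=\|\Phi(u_1,u_0)\|$ satisfies
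$$g\le C_1(1+\delta g^2). \tag{5}$$

*Proof.* The infimum of the valid $H$ in Definition 3 is a nonincreasing semialgebraic function of $\delta$. By Proposition 6, for $N$ large, $H=\delta^{-N}$ is valid for all $\delta\le\frac12$.

Apply equivalence of norms on $[\frac12,1]$ to the polynomial $z\mapsto\sigma(u_0,z/\ell)$. For a suitable $\kappa\le\frac12$, it gives $c\in[\frac1{2\ell},\frac1\ell]$ with
$$|\sigma(u_0,c)|\ge2\kappa\ell^{-\nu}\|b(u_0)\|\ge2\delta\|b(u_0)\| .$$
Note that $c\ge\delta$ and $\ell\le1/\delta$. The vector $b/\|b\|$ changes by at most $2/H$ over a unit step, hence by $O(\delta^{N-1})$ over $[u_0,u_1]$. For $N$ large, every pair $(u,c)$ with $u\in[u_0,u_1]$ is therefore admissible, and $\varphi\ge\frac12$ by Lemma 9.

Integrate (3) and use (4) at both ends:
$$\frac1\ell\int_{u_0}^{u_1}|x|^2du\le4e\big(K|x(u_0)|^2+\delta|x(u_1)|^2\big). \tag{6}$$
Summing over an orthonormal basis of initial states, the mean of $\|\Phi(u,u_0)\|^2$ over $[u_0,u_1]$ is at most $4e(nK+\delta g^2)$. The dual gives the same bound for the mean of $\|\Phi(u_1,u)\|^2$. Now average the inequality $g\le\|\Phi(u_1,u)\|\,\|\Phi(u,u_0)\|$ and apply Cauchy–Schwarz. ∎

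Inequality (5) forbids a value: for any $C'\ge C_1$ and $\delta<1/(2C')^2$, it excludes $g=2C'$. We use this first on short intervals, then on long ones.

Let $\tilde a_k$ be the coefficients of the minimal operator of the dual. Let $T_\xi\subset\mathbb R$ consist of $0$, the finite endpoints of $I_\xi$, and the real parts of the complex zeros of those $a_k(t)$ and $\tilde a_k(-t)$ that are not identically zero. Its cardinality is bounded. Put $d(t)=\operatorname{dist}(t,T_\xi)$.

**Lemma 12.** There are $\eta,C>0$ such that $\|\Phi(t,s)\|\le C$ whenever $s\in I_\xi$ and $0\le t-s\le\eta\,d(s)$.

*Proof.* Put $C'=\max(C_1,\sqrt n)$. Fix $\delta\le\kappa$ with $\delta<1/(2C')^2$, and let $H=\delta^{-N}$.

If $t_1\in I_\xi$ and $|t_2-t_1|\le\epsilon\,d(t_1)$ with $\epsilon\le\frac12$, then $t_2\in I_\xi$. Factoring $a_k$ shows that $a_k(t_2)=a_k(t_1)(1+O(\epsilon))$, and likewise for the dual. Take $\eta$ to be a sufficiently small multiple of $H^{-2}$. For $0<t-s\le\eta d(s)$, the linear chart with $h=t-s$ is then doubly $H$-frozen at all times of $[s,t]$.

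Lemma 11 with $\ell=1$ gives $\|\Phi(t,s)\|\ne2C'$. This norm is continuous in $t$ and equals $\sqrt n$ at $t=s$, so it stays below $2C'$. ∎

Cut $I_\xi$ at the points of $T_\xi$ and at the midpoints between consecutive ones. Each open piece lies in a logarithmic chart with $r=d$. A unit interval of $u$ in such a piece is covered by boundedly many intervals as in Lemma 12. Hence there is $C_2\ge C_1$ such that, within a piece,
$$\|\Phi(u_1,u_0)\|\le C_2\qquad\text{for }0\le u_1-u_0\le1. \tag{7}$$

In this chart, write $L=\sum_{|j|\le D}e^{ju}\chi_j(\partial_u)$, where the polynomials $\chi_j$ have constant coefficients. Cut again wherever two of the nonzero quantities $\|\chi_j\|e^{ju}$ are equal, and do the same for the dual. We obtain a bounded number of open *cells*, on each of which one term dominates. Since $\Phi$ is continuous and multiplicative, it suffices to bound it across compact subintervals of cells.

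Translate $u$ so that such a subinterval is $[0,2U]$, and put $\operatorname{dep}(u)=\min(u,2U-u)$. After division by the dominant quantity $\|\chi_j\|e^{ju}$, the operator $L$ becomes
$$\sum_k\big(\gamma_k+\epsilon_k(u)\big)\partial_u^k,\qquad\max_k|\gamma_k|=1,\qquad\partial_u^i\epsilon_k=O(e^{-\operatorname{dep}(u)})\quad(i\le\nu+1). \tag{8}$$
Indeed, each term of $\epsilon_k$ is an exponential with nonzero integer rate that is bounded by $1$ on $[0,2U]$. The same holds for the dual. Therefore the chart is doubly $H$-frozen wherever $\operatorname{dep}(u)\ge2\log H+C$.

**Lemma 13.** There is $C_3$ such that $\|\Phi(u_1,u_0)\|\le2C_2$ whenever $u_0\le u_1$ and both points have depth at least $C_3\log(2+u_1-u_0)$.

*Proof.* By (7), we may assume $\ell=u_1-u_0\ge1$. Take $\delta=\min(\kappa,1/(8C_2^2))\,\ell^{-\nu}$. For $C_3$ large, the chart is doubly $\delta^{-N}$-frozen on $[u_0,u_1]$. Lemma 11 excludes $\|\Phi(u,u_0)\|=2C_2$ for $u_0+1\le u\le u_1$. Conclude by (7) and continuity. ∎

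Chaining Lemma 13 gives a bound that still grows with $U$, although very slowly. Equation (8) removes this growth.

**Lemma 14.** $\|\Phi(U,0)\|\le C$, independently of $U$.

*Proof.* See Appendix A. ∎

Lemma 14 applied to the dual bounds $\|\Phi(2U,U)\|$. Thus $\Phi(2U,0)$ is bounded, which proves Theorem 8. ∎

## V. Proof of Theorem 2

Put $\Delta f(t)=f(t+1)-f(t)$ and $\nabla f(t)=f(t)-f(t-1)$. Now let
$$Q_0=I,\qquad Q_{k+1}(t)=A(t)^\top Q_k(t+1)A(t)-Q_k(t),$$
so that $\Delta^k|x|^2=x^\top Q_kx$. Define $m$ and the $a_k$ as before, using the common denominator $\prod_{0\le j<\nu}q(t+j)^2$. Set
$$L^*w=\sum_k(-\nabla)^k(a_kw),\qquad B[w](t)=\sum_{j<k}\big((-\nabla)^{k-1-j}(a_kw)\big)(t-1)\,Q_j(t).$$
Since $\Delta\big(f(t-1)y(t)\big)=f\,\Delta y+y\,\nabla f$, the telescoping in Lemma 7 gives
$$\Delta\big(x^\top B[w]x\big)=-(L^*w)\,|x|^2 \tag{9}$$
at every integer $t$ with $[t,t+m]\subseteq I_\xi$.

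The dual family is $A(-t-1,\xi)^\top$ on $-I_\xi$. It is defined whenever $t$ and $t+1$ lie in $-I_\xi$, which is all we use. Its transition matrix is again $\Phi(-s,-t)^\top$.

Charts, $b$ and $\sigma$ are those of the *differential* operator $\sum_ka_k\partial_t^k$. We make three changes to the definitions.

1. A frozen linear chart must have $h\ge1$. An $H$-frozen logarithmic chart must have $r\ge H$ throughout the range.
2. In (2), the weight $\rho$ is
$$(1+c/h)^{-t},\qquad\frac{\Gamma(r)}{\Gamma(r+c)},\qquad\frac{\Gamma(r+1+c)}{\Gamma(r+1)}$$
for linear charts, for $\varsigma=1$ and for $\varsigma=-1$, respectively. In each case $\rho(t)=(1+c/r(t))\rho(t+1)$, so $P$ is still rational.
3. In Definition 3, we require only the following. For every $\xi$, chart and $c$, each closed time interval of length one whose points are all admissible contains a point where (4) holds.

The third change avoids quantifying over integers.

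**Theorem 15.** A discrete-time family, possibly with real coefficients, is uniformly bounded if and only if both of the following hold:

(a) $\|A(t,\xi)\|$ is bounded over all $\xi$ and all integers $t$ with $t,t+1\in I_\xi$;

(b) the family and its dual have the Gramian property, as modified above.

*Proof.* See Appendix B. ∎

Condition (b) is decided as in Subsections IV-B and IV-C, with products of shifted denominators in place of powers.

For (a), let $F(t)\in[0,\infty]$ be the supremum of $\|A(t,\xi)\|$ over the $\xi$ with $t,t+1\in I_\xi$, for real $t$, with $\sup\emptyset=0$. By Proposition 6, $F$ is bounded on $\mathbb Z$ exactly when it is bounded outside a compact set and $\{F=\infty\}$ contains no integer. The first condition is first-order. The second is decided by quantifier elimination followed by root isolation. By Proposition 5(ii), both take polynomial time for fixed $p$. This proves Theorem 2. ∎

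## VI. Conclusions

Uniform boundedness of a rational LTV family is equivalent to algebraic inequalities on explicit solutions of discounted Lyapunov equations, together with a bound on single steps in discrete time. It is therefore decidable, and in polynomial time for a fixed number of parameters.

We have not optimized the exponent, and the algorithm does not compute the best bound. It remains open here whether every uniformly bounded family has a semialgebraic quadratic Lyapunov function with bounded condition number. Our method also does not cover families in which the bound is required only from one fixed initial time.

## Appendix

### A. Proof of Lemma 14

Let $y=|x|^2$ for a trajectory with $|x(0)|=1$, and put $K_1=4C_2^2$. We construct a weighted mean of $y$ that dominates $y$ and hardly changes when its scale is doubled.

*The weight.* Choose $f_0,\dots,f_\nu\in C_c^\infty(1,2)$ as follows. The function $f_0$ is nonnegative with integral $1$. For $1\le i\le\nu$ and $0\le j\le\nu$, the moment $\int z^jf_i\,dz$ is $1$ if $j=i$, and $0$ otherwise. Let $\mu_i=\int z^if_0\,dz$, and for $\Lambda\ge2$ put
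$$f(z)=f_0(z)-\sum_{i=1}^\nu\mu_i\Lambda^{-i-1}f_i(z/\Lambda).$$
Then $\int f=1$, and the moments of $f$ of orders $1,\dots,\nu$ vanish. The difference $f-f_0$ is supported in $(\Lambda,2\Lambda)$ and has $L^1$ norm $O(1/\Lambda)$. Fix $\Lambda$ so that $K_1\|f-f_0\|_{L^1}\le\frac12$.

By Lemma 13, there is a constant $V_0\ge1$ such that, for $V\ge V_0$,
$$y(u')\le K_1y(u)\qquad\text{whenever }V\le u\le u'\le\min(8\Lambda V,U).$$
For $V\ge V_0$ with $2\Lambda V\le U$, define
$$Y(V)=\int f(z)\,y(Vz)\,dz,\qquad Y_0(V)=\int f_0(z)\,y(Vz)\,dz .$$
On $[2V,\min(8\Lambda V,U)]$ we have $y\le K_1Y_0(V)$. The choice of $\Lambda$ then gives $Y(V)\ge\frac12Y_0(V)$. Hence
$$y(u)\le2K_1Y(V)\qquad\text{for }2V\le u\le\min(8\Lambda V,U). \tag{10}$$

*Doubling the scale.* Let $V\ge2V_0$ and $4\Lambda V\le U$. With $F(z)=\frac12f(z/2)-f(z)$,
$$Y(2V)-Y(V)=\frac1V\int F(u/V)\,y(u)\,du .$$
The moments of $F$ of orders $0,\dots,\nu$ vanish. So for each $k\le\nu$ we can write $F=F_k^{(k)}$ with $F_k\in C_c^\infty(1,4\Lambda)$.

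In (8), choose $k$ maximizing $|\gamma_k|V^{-k}$. This maximum is at least $V^{-\nu}$. Put $v(u)=(-V)^kF_k(u/V)/\gamma_k$. Since $\operatorname{dep}(u)=u$ on $[0,U]$,
$$\sum_i(-\partial_u)^i\big((\gamma_i+\epsilon_i)v\big)=F(u/V)+O(\zeta(V)), \tag{11}$$
where
$$\zeta(V)=V^\nu e^{-V}+\sum_{i\ne k}\frac{|\gamma_i|V^{-i}}{|\gamma_k|V^{-k}} .$$
The left side of (11) is supported in $(V,4\Lambda V)$, and its integral against $y$ vanishes because $Ly=0$. Using (10) at the scale $V/2$, we obtain
$$Y(2V)\le Y(V)+C\,\zeta(V)\,Y(V/2). \tag{12}$$

*Summation.* Let $V$ run through the values $2^lV_0$. For a fixed pair $i\ne k$, the fractions occurring in $\zeta(V)$ are terms of a geometric progression with ratio $2^{k-i}$. Each occurs only when it is at most $1$, so together they contribute at most $2$. Thus $\sum_l\zeta(2^lV_0)\le C$, whatever the $\gamma_k$ are.

If $U<4\Lambda V_0$, the lemma follows from (7). Otherwise (7) bounds $Y(V_0)$ and $Y(2V_0)$. By (12), all later values are at most
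$$\max\big(Y(V_0),Y(2V_0)\big)\prod_l\big(1+C\zeta(2^lV_0)\big)\le C .$$
Apply (10) at the largest $V=2^lV_0$ with $2\Lambda V\le U$. It gives $y(U)\le C$. ∎

### B. Proof of Theorem 15

*Estimates for differences.* The difference $(-\nabla)^kf(t)$ is an average of $(-\partial_t)^kf$ over $[t-k,t]$. In a logarithmic chart, the vectors $(a_kr^{-k})_k$ and $b$ are related by a fixed invertible triangular matrix. So, with $v=rw$, the function $a_kw$ is $r^{k-1}$ times a fixed linear combination of the $b_iv$. For $r\ge2(\nu+1)$, the mean value theorem then gives the following replacement for (1):
$$r(t)\,(L^*w)(\lfloor t\rfloor)=\sum_k(-\partial_u)^k(b_kv)+O\Big(\frac1r\max|\partial_u^l(b_iv)|\Big). \tag{13}$$
The maximum is over all $i$, all $l\le\nu+1$, and all times within $\nu+1$ of $t$. By Stirling's expansion, $c+\partial_u\log\rho$ and its derivatives are $O(1/r)$, uniformly in $0<c\le1$.

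In a linear chart, $rL^*w=\sum_k(-h\nabla)^k(b_kv)$, and $-h\nabla\rho=c\rho$ exactly. Since $h\ge1$, the operator $(-h\nabla)^k$ averages $(-\partial_u)^k$ over a $u$-interval of length at most $k$. For the function $w$ of (2), split
$$b_kv=c\rho\,\omega_k(u_0)+c\rho\,\big(\omega_k-\omega_k(u_0)\big).$$
The first terms contribute exactly $c\rho$ to $rL^*w$.

Now let $(u_0,c)$ be admissible with $H\ge C/\delta$. For both kinds of chart, the estimates on $\omega_k$ in Lemma 9 give
$$rL^*w=c\rho\,\big(1+O(H^{-1}\delta^{-2})\big),\qquad\frac c2\le-\partial_u\log\rho\le2c. \tag{14}$$
These hold on the range of $u_0$, except within $\nu+1$ of its ends. In the same way, $rL^*(\psi w)=O(c\rho/\delta)$ for the cutoff $\psi$ of Lemma 10.

*Necessity.* Condition (a) is immediate. Let $(u_0,c)$ be admissible, with $t(u_0)$ an integer. Sum (9) for $\psi w$, starting from this time. We have
$$c\rho(t)/r(t)\le2\big(\rho(t)-\rho(t+1)\big).$$
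So (14) gives, as in Lemma 10, a main term in $[0,4M^2]$ and an error $O(M^2e^{-\delta\ell/2}/\delta)$. For $H$ large, (4) therefore holds at all admissible integer times. Every closed unit interval contains an integer, and the same argument applies to the dual. This proves (b).

*Sufficiency.* Assume (a) and (b), and let $M_0\ge1$ be a bound in (a). Any bounded number of steps then costs only a constant factor. We go through Lemmas 11–14.

*Lemma 11, for integer end times $s<t$.* Choose $c$ as before. For fixed $\xi$, chart and $c$, the real times at which (4) fails form a bounded number of intervals, by Proposition 6. Within an interval of admissible times, each of these has length at most one, by (b). Such an interval therefore contains at most $C_4$ integers where (4) fails, for some integer constant $C_4$.

For $H$ large, a chart that is $H$-frozen at a point is $H^{1/3}$-frozen within bounded distance of it. After increasing $N$, all times of $[s,t+C_4+1]$ are thus admissible. Let $s'$ be the first integer at least $s$ where (4) holds, and $t'$ the first integer at least $t+1$ where it holds.

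Sum (9) from $s'$ to $t'-1$ and use (14). By (a), $|x(j)|\le C|x(s)|$ for $s\le j\le s'$, and $|x(t')|\le C|x(t)|$. We obtain, in place of (6),
$$\frac1\ell\sum_{j=s}^t\frac{|x(j)|^2}{r(j)}\le C\big(|x(s)|^2+\delta|x(t)|^2\big).$$
Since $1/r$ is monotone, $\sum_{j=s}^t1/r(j)\ge\ell$. The dual estimate and Cauchy–Schwarz, with weights $1/r(j)$, give (5).

*Lemmas 12 and 13, for integer times.* Replace continuity by induction on the final time, taking $\delta<1/(2C'M_0)^2$. If $g<2C'$ at one time, then $g<2C'M_0$ at the next, and (5) restores $g<2C'$. The linear charts used in Lemma 12 have $h=t-s\ge1$, as required.

Remove from the pieces the times with $d(t)\le\max(1,2/\eta)$. These times, and the steps that cross a cut point, account for boundedly many steps. On what remains, (7) holds, and $r\ge e^{\operatorname{dep}(u)}$ on each compact subinterval of a cell. The added requirement $r\ge H$ is therefore met on the range of any point with $\operatorname{dep}(u)\ge2\log H+C$. Lemma 13 follows by the same induction, with $C'=C_2$.

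*Lemma 14.* Take the ends of $[0,2U]$ at integer times, and put $y(u)=|x(\lfloor t(u)\rfloor)|^2$. Rounding changes $u$ by $O(1)$, so (10) holds for a larger $V_0$.

The equation $Ly=0$ was used only to show that the left side of (11) has zero integral against $y$. Here (9) gives
$$\int r\,(L^*w)(\lfloor t\rfloor)\,y\,du=0$$
for every $w$ compactly supported at distance more than $2\nu+1$ from the ends of $I_\xi$. Take $rw$ to be the function $v$ of Appendix A, divided by the dominant quantity used to normalize $L$ in (8). By (13), the factor multiplying $y$ differs from the left side of (11) by $O(V^\nu/r)=O(V^\nu e^{-V})$. This error is already included in $\zeta(V)$, and the support stays in $[V,4\Lambda V]$ when $V_0$ is large.

Thus (12) and the rest of Appendix A hold. This bounds the transition up to the time $\lfloor t(U)\rfloor$. The dual bounds it from $\lceil t(U)\rceil$ onwards, and at most one step lies between. ∎

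### C. Proof of Corollary 3

(i) The property holds exactly when, for some $\alpha>0$, the family $A+\alpha I$ (continuous time) or $(1+\alpha)A$ (discrete time) is uniformly bounded. Carry $\alpha$ through Step 1 as an additional variable, and leave it free in the formula of Step 2. Theorems 8 and 15 apply to each real $\alpha>0$, and condition (a) does not depend on $\alpha$. One more existential quantifier decides the property.

(ii) By Plancherel's theorem, the norm of the solution operator is the supremum over $\xi\in\mathbb R^p$ of the operator norm of the transition matrix of $\sum_\beta A_\beta(t)(i\xi)^\beta$. Separating real and imaginary parts gives an instance of Problem 1 of dimension $2n$. ∎

### D. Proof of Theorem 4

Put $\theta=t\partial_t$, and write $t^mL=\sum_kc_k(t)\theta^k$ with polynomials $c_k$. For $\alpha\ge0$, let $\pi_\alpha(z)$ be the coefficient of the highest power of $t$ in $\sum_kc_k(t)t^{\alpha k}z^k$. At most $m$ of the $\pi_\alpha$ with $\alpha>0$ are not monomials, and these are read from the edges of the Newton polygon.

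We use three classical facts [15, Ch. 3], [17, §19].

- A linear system with rational coefficients has a basis of complex solutions with asymptotic expansions
$$e^{E(t)}t^\lambda\sum_{k\ge0}t^{-k/\mu}v_k(\log t)\qquad(t\to+\infty).$$
Here $\mu$ is a positive integer, $E$ is a polynomial in $t^{1/\mu}$ without constant term, and the $v_k$ are polynomial vectors of bounded degree, with $v_0\neq0$.
- These expansions are formal solutions, and every formal solution of this shape is the expansion of a true solution.
- For $\alpha>0$ and $z\neq0$, the equation $Ly=0$ has such a formal solution with $\theta E\sim zt^\alpha$ if and only if $\pi_\alpha(z)=0$.

We claim that all trajectories are bounded exactly when both of the following hold:

1. no $\pi_\alpha$ with $\alpha>0$ has a positive real root;
2. every root of $\pi_0$ has negative real part, or is simple and lies on the imaginary axis.

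For convergence to zero, condition 2 is replaced by the requirement that all roots of $\pi_0$ have negative real part.

*Necessity.* For $s$ beyond the real zeros of $a_m$, the matrices $Q_0(s),\dots,Q_{m-1}(s)$ are linearly independent. So every solution of $Ly=0$ on $[s,\infty)$ equals $\operatorname{tr}\big(\Phi(t,s)Z\Phi(t,s)^\top\big)$ for some complex symmetric $Z$. It is therefore bounded, or tends to zero, if all trajectories do.

A positive root of some $\pi_\alpha$ with $\alpha>0$ gives an unbounded solution. A root $\lambda$ of $\pi_0$ of multiplicity $k$ gives a formal solution with leading term $t^\lambda(\log t)^{k-1}$, because $\pi_0(\theta)$ is surjective on each space $t^{\lambda-j}\mathbb C[\log t]$. It hence gives a true solution with this leading term, and the conditions follow.

*Sufficiency.* Let $x$ be one of the basis solutions. The expansion of $|x|^2$ is a formal solution of $Ly=0$, with leading term
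$$e^{2\operatorname{Re}E}\,t^{2\operatorname{Re}\lambda}\,|v_0(\log t)|^2 .$$
If $\operatorname{Re}E\neq0$, the leading coefficient of $2\theta\operatorname{Re}E$ is a nonzero real root of some $\pi_\alpha$ with $\alpha>0$. By condition 1 it is negative, so $x\to0$. If $\operatorname{Re}E=0$, the leading term is annihilated by $\pi_0(\theta)$. It is then bounded under condition 2, and tends to zero under the stronger condition.

The operator $L$ is computed as in Subsection IV-B. Condition 2 is decided in polynomial time by [1, Theorem 7]. Condition 1 and the stronger form of condition 2 are decided by Proposition 5(ii). ∎
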